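# Latent Space Linearization of Lie Group Actions

Claude

*Autonomous unpublished manuscript*

## Abstract

Latent symmetry discovery describes a nonlinear group action by an encoder, a linear latent transformation and a decoder. Its expressivity guarantee covers only certain actions of compact groups. We determine, for every continuous action of every connected Lie group, whether such a model can reach arbitrary accuracy with orthogonal latent transformations and a Lipschitz decoder. For a faithful ergodic action, this is possible exactly when the action is amenable in the sense of Zimmer, that is, when the data can be approximately canonicalized. The general criterion is the existence of equivariant measures on finitely many flag manifolds. It yields an approximate Mostow–Palais theorem with a necessary and sufficient hypothesis. Every action of an amenable group is linearizable, and so is the Lorentz action on particle jets. Planar homographies, and all nontrivial Lorentz actions that preserve the data distribution, have an error floor independent of the latent dimension.

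## 1. Introduction

A symmetry is easiest to use when it acts by matrices. Observed data rarely come in such coordinates, so many methods learn an encoder that makes the action linear. LaLiGAN (Yang et al., 2024) learns the encoder, the decoder and the generating matrices together. Its approximation theorem assumes a compact group, a free action and a simply connected orbit space. Its experiments include scalings and the Lorentz group, and its authors ask for a theory of more general actions.

Exact embedding theorems leave most of this question open. A smooth flow on a compact manifold embeds smoothly in a linear flow only if it is part of a torus action (Kvalheim & Arathoon, 2023). Learned models, however, need only be accurate. Their latent dimension can grow, and their generators need not satisfy any bracket relation. An obstruction has to survive all of this freedom.

In this work, we find the complete obstruction for models with orthogonal latent transformations, which is the form an exact optimum of the LaLiGAN objective takes. Suppose each sample can be assigned a random pose in the group, in an approximately equivariant way. Then a linear latent space can be built from the pose and the sample in canonical position. Our main theorem says that for connected Lie groups, *this construction succeeds whenever any construction does*.

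Our contributions are the following:

- We classify the linearizable actions of all connected Lie groups, without assuming compactness, freeness, properness or smoothness of the action.
- We give the corresponding criterion for uniform approximation by neural networks.
- We show that the same criterion governs stochastic encoders with arbitrary nonlinear latent transformations.
- We make the criterion explicit for invariant distributions, homogeneous spaces and the Lorentz group.

## 2. Related Works

**Equivariant embeddings.** Mostow (1957) and Palais (1957) embed smooth actions of compact Lie groups on compact manifolds in orthogonal representations. This covers the conclusion of Theorem 4.1 in Yang et al. (2024). The proof given there uses a global section, which need not exist, as the Hopf fibration shows. Palais (1961) treats proper actions of matrix groups, and Wang et al. (2026) study embeddings in spaces of matrices. Kvalheim & Arathoon (2023) characterize exactly linearizable flows on compact spaces and on basins of attraction. Kvalheim & Sontag (2025) study autoencoders with nonlinear latent dynamics. To our knowledge, approximately linearizable group actions have not been classified before.

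**Frames and canonicalization.** Frames and learned poses are used to make networks equivariant (Puny et al., 2022; Kaba et al., 2023). Dym et al. (2024) introduce weighted frames, and Zhou et al. (2026) discuss the difficulty of averaging over noncompact groups. The approximate version of a weighted frame is known in ergodic theory as amenability of the action (Zimmer, 1978; Anantharaman-Delaroche & Renault, 2000). Taking square roots of almost invariant densities is a classical device, used for Hilbert space embeddings by Yu (2000). Our sufficiency proof adapts it.

**Rigidity of group actions.** Our necessity proof is closest to Ioana & Shalom (2013). They prove rigidity of actions on finite-volume homogeneous spaces by passing from almost invariant measures near the diagonal to invariant projective measures. Related ideas appear in Burger (1991) and in the weak compactness of Ozawa & Popa (2010). In our setting there is no invariant measure, the stabilizers are arbitrary, and the latent transformations do not form a representation. We combine the algebraic hull of Zimmer (1984) and the projective argument of Furstenberg (1976) with two analytic tools: defect measures (Tartar, 1990; Gérard, 1991) and singular Radon transforms (Christ et al., 1999; Stein & Street, 2012).

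## 3. Orthogonal Latent Model vs Nonlinear Group Action

Let a connected Lie group $G$ act continuously on a locally closed set $\mathcal M\subseteq\mathbb R^n$. Fix a basis $X_1,\dots,X_c$ of its Lie algebra $\mathfrak g$. Put $g_w=\exp(\sum_i w_iX_i)$, and let $\gamma$ be the standard Gaussian distribution of $w\in\mathbb R^c$.

The data distribution $\mu$ is a *quasi-invariant* probability measure, meaning that $G$ preserves its null sets. Data augmentation always produces one. If $\eta$ is a probability measure on $G$ with a positive continuous Haar density, then $\eta*\mu_0$ is quasi-invariant for every distribution $\mu_0$. We fix such an $\eta$. A measurable map is *equivariant* if, for each $g$, it commutes with $g$ almost everywhere.

LaLiGAN applies the matrices $\pi(w)=\exp(\sum_i w_iL_i)$ to latent vectors. Its adversarial objective is optimal when this leaves the latent distribution unchanged. That forces the matrices to be orthogonal.

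**Proposition 3.1.** *Let $z\in\mathbb R^k$ have a finite, invertible second moment matrix, and let $w\sim\gamma$ be independent of $z$. If $\pi(w)z$ has the law of $z$, then every $L_i$ is skew-symmetric in coordinates where $\mathbb E\,zz^\top=I$.*

*Proof.* Put $Q=\pi(w)\pi(w)^\top$. Then $\mathbb EQ=I$ and $\mathbb E\log\det Q=2\,\mathbb E\sum_iw_i\operatorname{tr}L_i=0$. The quantity $\operatorname{tr}Q-\log\det Q-k$ therefore has mean zero. It is nonnegative and vanishes only at $Q=I$. By continuity $Q=I$ for all $w$, and we differentiate at $0$. ∎

**Definition 3.2.** An *orthogonal latent model* consists of a dimension $k$, a continuous encoder $\phi:\mathcal M\to\mathbb R^k$, a 1-Lipschitz decoder $\psi:\mathbb R^k\to\mathbb R^n$ and skew-symmetric matrices $L_1,\dots,L_c$. Its error is

$$E(x,w)=\|\psi(\phi(x))-x\|+\|\phi(g_wx)-\pi(w)\phi(x)\|.$$

The action is *linearizable* for $\mu$ if, for every $\varepsilon>0$, some model has $(\mu\otimes\gamma)\{E>\varepsilon\}\le\varepsilon$. It is *uniformly linearizable* if, for all compact $K\subseteq\mathcal M$ and $W\subseteq\mathbb R^c$ and every $\varepsilon>0$, some model has $E\le\varepsilon$ on $K\times W$.

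The Lipschitz bound fixes the scale of the latent space. Without it, shrinking $\phi$ would make the second term small for any action. With it, a small error gives the desired decomposition of the action:

$$\|\psi\circ\pi(w)\circ\phi(x)-g_wx\|\le E(x,w)+E(g_wx,0).$$

## 4. Classifying Linearizable Group Actions

### 4.1 Frames and Boundaries

An action has *approximate frames* if there are jointly Borel families $p^m_x$ of probability densities on the group, with respect to left Haar measure, such that for every group element $h$,

$$\|p^m_{hx}-h\cdot p^m_x\|_1\to0\quad\text{in measure as }m\to\infty.$$

Here $(h\cdot p)(g)=p(h^{-1}g)$. One can read $g\sim p_x^m$ as a pose of $x$, and $g^{-1}x$ as its canonical form. This is Reiter's form of Zimmer's amenability. A nonamenable group can have actions with this property.

Let $\mathfrak s_1,\dots,\mathfrak s_r$ be the noncompact simple factors of $\mathfrak g/\operatorname{rad}\mathfrak g$, with projections $\mathrm{pr}_i:\mathfrak g\to\mathfrak s_i$. We attach three objects to each factor:

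- $B_i$ is the Furstenberg boundary, the compact manifold of minimal parabolic subalgebras of $\mathfrak s_i$. The group $G$ acts on it by conjugation.
- $\mathfrak n_i$ is the smallest ideal of $\mathfrak g$ that maps onto $\mathfrak s_i$, and $N_i$ is its connected subgroup. It exists because if two ideals map onto $\mathfrak s_i$, so does their bracket, which lies in both.
- $\mathcal M_i$ is the open invariant set of points not fixed by $N_i$.

For the Lorentz group, $r=1$, the boundary is the sphere of light rays, and $N_1=G$.

### 4.2 The Classification

**Theorem 4.1 (Linearization of Nonlinear Group Actions).** *Let a connected Lie group $G$ act continuously on $\mathcal M$, and let $\mu$ be quasi-invariant. The following are equivalent.*

*(a) The action is linearizable for $\mu$.*

*(b) For each $i\le r$ there is an equivariant Borel map $\mathcal M_i\to\operatorname{Prob}(B_i)$.*

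*(c) There is a partition of $\mathcal M$ into finitely many invariant Borel sets, on each of which $G$ acts through a quotient group whose action has approximate frames.*

*Suppose also that the action is ergodic and that only the identity fixes almost every point. Then it is linearizable if and only if the action of $G$ itself has approximate frames.*

**Proof Sketch.** Boundary measures give frames, and square roots of frames give an encoder into a Hilbert space. Compressing the generators to a finite-dimensional subspace gives (a).

For the converse, accurate models give unit vector fields on $\mathcal M$ that are almost equivariant and oscillate ever faster. Their directions of oscillation define an equivariant projective measure. This forces every copy of $\mathfrak{sl}_2(\mathbb R)$ in the algebraic hull of the action to fix the data point. A singular integral then shows that the whole ideal generated by such a copy fixes the point. What remains of the hull is amenable and supplies the boundary measure. The full proof is in Appendices B and C.

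Connectedness is essential. A dense free subgroup of $\mathrm{SO}(3)$, viewed as a discrete group, acts faithfully, ergodically and orthogonally on the sphere. Its action has no approximate frames, since averaging them over the sphere would make the group amenable.

### 4.3 Uniform Approximation

**Theorem 4.2 (Approximate Mostow–Palais Theorem).** *A continuous action of a connected Lie group on $\mathcal M$ is uniformly linearizable if and only if condition (b) holds for every quasi-invariant probability measure.*

*In both theorems, the encoder can be a tanh network with one hidden layer. The decoder can be such a network preceded by projection onto a ball.*

**Proof Sketch.** Direct sums of models produce convex combinations of errors. A separation argument turns accuracy for every distribution into accuracy near every point, and averaging over a small neighborhood in $G$ makes the bound pointwise. See Appendix C.4.

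### 4.4 Nonlinear Latent Transformations

The obstruction also applies to encoders with densities, as in variational autoencoders. A *stochastic model* has a standard $\sigma$-finite latent space $Z$, a Borel family of probability densities $q_x$ on $Z$, and a Borel decoder $\psi$. Its latent transformations $T_w$ are any Borel family of bijections preserving null sets in both directions.

**Proposition 4.3.** *The action is linearizable for $\mu$ if and only if, for every $\varepsilon>0$, some stochastic model satisfies*

$$\Pr_{z\sim q_x}\big(\|\psi(z)-x\|>\varepsilon\big)\le\varepsilon,\qquad\|q_{g_wx}-(T_w)_*q_x\|_1\le\varepsilon$$

*outside a set of $\mu\otimes\gamma$-measure at most $\varepsilon$.*

The two directions are proved in Appendices B.1 and C.2.

## 5. Use Cases of the Classification

**Corollary 5.1.**

1. *If $\mu$ is invariant, the action is linearizable if and only if $G$ acts on the support of $\mu$ through an amenable quotient.*
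2. *All continuous actions of $G$ are uniformly linearizable if and only if $G$ is amenable.*
3. *Every proper action is uniformly linearizable.*
4. *A faithful transitive action on $G/H$ is linearizable if and only if $H$ is amenable. It is then uniformly linearizable.*

*Proof.* (1) If $\mu(\mathcal M_i)>0$, integrating the map in (b) gives a nonzero finite invariant measure on $B_i$, which does not exist. So (b) says that every $N_i$ fixes the support. The quotient by the closed subgroup they generate is amenable (Appendix C.1). Conversely, an amenable group has approximate frames that do not depend on $x$.

(2) If $G$ is amenable, then $r=0$ and (b) is vacuous. Otherwise the adjoint group $S_1$ of $\mathfrak s_1$ has a cocompact lattice $\Lambda$ (Borel, 1963). By (1), the action on $S_1/\Lambda$ is not linearizable.

(3) A proper action has a continuous cutoff function $\chi\ge0$ with $\int\chi(g^{-1}x)\,dg=1$. Then $p_x(g)=\chi(g^{-1}x)$ is an exact frame.

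(4) Here every $\mathcal M_i$ is the whole space, and there is only one quasi-invariant measure class. If $x\mapsto\sigma_x$ is equivariant, then $g^{-1}\sigma_{gH}$ is almost everywhere constant in $g$, and its value is fixed by $H$. Thus (b) says that $H$ fixes a probability measure $\sigma$ on $\prod_iB_i$. This holds when $H$ is amenable.

Conversely, integrating the densities in (5) below against $\sigma$ gives almost $H$-invariant densities on $G$. A Borel identification $G\cong H\times(H\backslash G)$ projects them to almost invariant densities on $H$. ∎

Part (2) covers all flows, including chaotic ones, and all actions of the connected Euclidean, similarity, Heisenberg and Galilei groups. Part (4) gives Table 1.

| Group | Data space | Stabilizer | Linearizable |
|---|---|---|---|
| $\mathrm{SO}^+(1,3)$ | mass shell | $\mathrm{SO}(3)$ | yes |
| $\mathrm{SO}^+(1,3)$ | sphere of light rays | solvable | yes |
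| $\mathrm{SO}^+(1,3)$ | unit spacelike vectors | $\mathrm{SO}^+(1,2)$ | no |
| Poincaré group | Minkowski space | $\mathrm{SO}^+(1,3)$ | no |
| $\mathrm{SL}_3(\mathbb R)$ | projective plane | contains $\mathrm{SL}_2(\mathbb R)$ | no |
| $\mathrm{SL}_3(\mathbb R)$ | incident point–line pairs | solvable | yes |

*Table 1. Homogeneous examples. Each negative entry has a positive error floor, independent of latent dimension and network size.*

**Lorentz symmetry.** An action of $\mathrm{SO}^+(1,3)$ is linearizable exactly when almost every non-fixed sample can be assigned, measurably and equivariantly, *a rest frame, a light ray, or an unordered pair of light rays*. A rest frame here means a future unit timelike vector.

Indeed, each of these objects defines a probability measure on the sphere of light rays. Conversely, such a measure either has one or two atoms of mass at least $1/2$, or has a conformal barycenter in hyperbolic space (Douady & Earle, 1986). The total momentum of a particle jet is timelike or null. So the action underlying the top tagging experiment of Yang et al. (2024) is uniformly linearizable.

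## 6. Discussion

For connected Lie groups, orthogonal latent models and approximate canonicalization apply to the same actions. The deciding property is amenability of the action, once the subgroups that act trivially are removed.

The results concern expressivity. They do not bound the latent dimension, compute the error floor, or show that adversarial training finds the models. The constructed generators need not be closed under brackets, which the LaLiGAN parametrization allows. This is unavoidable in general, since a finite-dimensional skew-symmetric representation of the Heisenberg algebra kills its center. Deterministic models with expanding latent matrices fall outside Definition 3.2. By Proposition 3.1, they cannot preserve a nondegenerate latent distribution of finite variance.

## A. Preliminaries on Groups and Operators

We use the following known results.

**(A1) Amenability** (Zimmer, 1984, Chapters 4 and 7). A Lie group is amenable if and only if it has probability densities $\nu_m$ with $\|h\cdot\nu_m-\nu_m\|_1\to0$ for all $h$. An amenable group acting continuously on a compact space fixes a probability measure. Amenability is preserved by extensions. A Lie group with finitely many components is amenable exactly when its Levi factor is compact, or equivalently when its Lie algebra contains no $\mathfrak{sl}_2(\mathbb R)$. The adjoint group $S_i$ of $\mathfrak s_i$ acts transitively on $B_i$, with amenable stabilizers and no invariant probability measure.

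**(A2) Algebraic groups.** Real algebraic groups have finitely many components and satisfy the descending chain condition. A connected linear Lie group and its Zariski closure have the same derived Lie algebra (Borel, 1991, Corollary 7.9). If a real algebraic group acts linearly and algebraically on $V$, its action on $\operatorname{Prob}(\mathbb PV)$ has locally closed orbits and real algebraic stabilizers (Zimmer, 1984, §3.2; Bader et al., 2014, Remark 1.6 and Corollary 1.8).

**(A3) Ergodic decomposition** (Greschonig & Schmidt, 2000). A quasi-invariant probability measure is an integral of ergodic quasi-invariant probability measures that have the same Radon–Nikodym cocycle.

**(A4) Pseudodifferential operators** (Seeley, 1965). Let $\mathcal P$ be the $*$-algebra of classical order-zero pseudodifferential operators with compactly supported kernel on a manifold $D$. The principal symbol is a $*$-homomorphism $\operatorname{sym}:\mathcal P\to C_c^\infty(S^*D)$, where $S^*D$ is the cosphere bundle. It is surjective and natural under diffeomorphisms. Each $T\in\mathcal P$ is bounded on $L^2$, and its distance to the compact operators is $\sup|\operatorname{sym}T|$.

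**(A5) Singular Radon transforms** (Stein & Street, 2012, Corollary 5.6). Let $\zeta_t(y)$ be real analytic near $(t,y)=(0,y_0)$, with $\zeta_0(y)=y$. Let $\kappa$ be a Calderón–Zygmund kernel supported sufficiently near $0$, and $u$ a smooth cutoff supported sufficiently near $y_0$. Then $f\mapsto u(y)\int f(\zeta_t(y))\kappa(t)\,dt$ is bounded on $L^2$.

## B. Necessity of Boundary Maps

This appendix proves (a) ⇒ (b). Hilbert spaces here are complex and separable. We write $G_x$ for the stabilizer of $x$ and $\mathfrak g_x$ for its Lie algebra.

### B.1 Separating Sequences

A *separating sequence* consists of Borel maps $\Phi_m$ from $\mathcal M$ to the unit spheres of Hilbert spaces $\mathcal H_m$, together with a conull Borel set $\mathcal M^0$, a countable dense subgroup $\Gamma\le G$ and unitaries $U_m(h)$ for $h\in\Gamma$. We require:

- **(S1)** $\langle\Phi_m(x),\Phi_m(y)\rangle\to0$ for all distinct $x,y\in\mathcal M^0$.
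- **(S2)** $\|\Phi_m(hx)-U_m(h)\Phi_m(x)\|\to0$ for all $h\in\Gamma$ and $x\in\mathcal M^0$.

**Lemma B.1.** *Condition (a) yields a separating sequence. So does the condition in Proposition 4.3.*

*Proof.* Take orthogonal latent models with $\varepsilon=4^{-m}$. By Borel–Cantelli, almost every $(x,w)$ satisfies $E_m(x,w)\le4^{-m}$ for all large $m$. Let $\Phi_m(x)\in L^2(\mathbb R^{k_m})$ be the square root of the density of $\mathcal N(2^m\phi_m(x),I)$. Two such vectors with centers $z,z'$ have inner product $e^{-\|z-z'\|^2/8}$.

For $x,y$ in a conull set and $m$ large, the Lipschitz bound gives

$$\|\phi_m(x)-\phi_m(y)\|\ge\|x-y\|-2\cdot4^{-m}.$$

This proves (S1).

The matrix $\pi_m(w)$ acts unitarily on $L^2(\mathbb R^{k_m})$. For almost every $w$, this gives (S2) for $h=g_w$ and almost every $x$, since the two centers are eventually within $2^{-m}$. A countable dense set of such $w$ generates a dense subgroup $\Gamma$. By quasi-invariance, (S2) passes to products and inverses on a common conull set.

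For stochastic models with $\varepsilon=4^{-m}$, take $\Phi_m(x)=\sqrt{q_x}$. The decoder eventually distinguishes $q_x$ from $q_y$ with error at most $\varepsilon$ under each, so their square roots have inner product at most $2\sqrt\varepsilon$. Each $T_w$ acts unitarily on half-densities, and $\|\sqrt q-\sqrt{q'}\|_2^2\le\|q-q'\|_1$. The rest is the same. ∎

From now on we assume only that a separating sequence exists. Call $x$ *good* if $gx\in\mathcal M^0$ for Haar-almost every $g$. By quasi-invariance and Fubini, almost every point is good.

### B.2 Rigidity of Stabilizers

**Lemma B.2.** *Let $x$ be good, and let $\mathfrak s\subseteq\mathfrak g_x$ be a subalgebra isomorphic to $\mathfrak{sl}_2(\mathbb R)$. Then the ideal of $\mathfrak g$ generated by $\mathfrak s$ lies in $\mathfrak g_x$.*

*Proof.* It suffices to show $[\mathfrak s,\mathfrak g]\subseteq\mathfrak g_x$. Indeed, $\mathfrak g$ is the sum of $[\mathfrak s,\mathfrak g]$ and the centralizer of $\mathfrak s$. Both normalize the subalgebra generated by $[\mathfrak s,\mathfrak g]$, which is therefore an ideal containing $\mathfrak s$.

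Suppose the inclusion fails. By complete reducibility, there is an $\mathfrak s$-submodule $V\subseteq\mathfrak g$ with $V\cap\mathfrak g_x=0$ and $V\cong\operatorname{Sym}^\ell\mathbb R^2$ for some $\ell\ge1$. For $t\in\mathbb R^2$ put $\theta(t)=\exp(t^{\otimes\ell})\in G$. Writing $A\in\mathrm{SL}_2(\mathbb R)$ as a product of exponentials gives $s_A\in G_x$ with

$$s_A\theta(t)s_A^{-1}=\theta(At).\tag{1}$$

Since $V\cap\mathfrak g_x=0$, we have $\theta(t)x\ne x$ for small $t\ne0$. By (1), this holds for all $t\ne0$.

*Step 1: a limit map on operators.* Use right Haar measure on $G$. Let $\rho$ and $\lambda$ be the unitary right and left regular representations on $L^2(G)$. Define isometries $J_m:L^2(G)\to L^2(G;\mathcal H_m)$ by $J_mf(g)=f(g)\Phi_m(gx)$. For a bounded operator $T$, put

$$\Theta(T)=\lim_mJ_m^*(T\otimes1)J_m,$$

a weak operator limit along a fixed free ultrafilter. The map $\Theta$ is linear and unital, and has three further properties.

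(i) It commutes with left and right multiplication by multiplication operators, and by $\rho(s)$ for $s\in G_x$. This holds because $J_m$ intertwines these operators and their adjoints.

(ii) If $T$ commutes with $\lambda(G)$, so does $\Theta(T)$. For $h\in\Gamma$, (S2) and dominated convergence give

$$J_m\lambda(h)f-(\lambda(h)\otimes U_m(h))J_mf\to0.$$

Hence $\Theta(T)$ commutes with $\lambda(\Gamma)$, and then with $\lambda(G)$ by density.

(iii) If $Tf(g)=\int a(g,t)f(g\theta(t))\,dt$ with $|a(g,t)|\le a_0(t)$ and $a_0\in L^1(\mathbb R^2)$, then $\Theta(T)=0$. Compression by $J_m$ multiplies $a$ by $\langle\Phi_m(g\theta(t)x),\Phi_m(gx)\rangle$. This tends to zero almost everywhere by (S1), and dominated convergence applies.

*Step 2: singular integrals become scalars.* Let $\mathcal K$ be the space of smooth functions on $\mathbb R^2\setminus\{0\}$ that are homogeneous of degree $-2$ and have mean zero on the unit circle. For any filled ellipse $\Omega$ centered at $0$, the mean-zero condition is equivalent to $\int_{2\Omega\setminus\Omega}\kappa=0$. So $\mathrm{SL}_2(\mathbb R)$ preserves $\mathcal K$. For $\kappa\in\mathcal K$ and $f\in C_c^\infty(G)$, define

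$$T_{\kappa,\Omega}f(g)=\int_\Omega\big(f(g\theta(t))-f(g)\big)\kappa(t)\,dt.$$

This operator commutes with $\lambda(G)$, and it is bounded on $L^2(G)$. To see the bound, first replace $1_\Omega$ by a small smooth radial cutoff equal to $1$ near $0$. This changes the operator by a bounded one. Then (A5), with $\zeta_t(g)=g\theta(t)$, bounds its $L^2$ norm on a small ball about the identity by the norm of $f$ on a larger ball. The same bound holds on all left translates of these balls. Summing over a cover of bounded overlap gives the claim.

For $u\in C_c^\infty(G)$, the commutator $[T_{\kappa,\Omega},u]$ has the form in (iii), with

$$a(g,t)=1_\Omega(t)\big(u(g\theta(t))-u(g)\big)\kappa(t)=O\big(1_\Omega(t)/|t|\big).$$

By (i) and (iii), $\Theta(T_{\kappa,\Omega})$ commutes with every such $u$, so it is a multiplication operator. By (ii), it is a scalar $\tau(\kappa,\Omega)$, linear in $\kappa$.

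*Step 3: the scalars are inconsistent.* Property (i) with (1), and property (iii), give respectively

$$\tau(\kappa\circ A^{-1},A\Omega)=\tau(\kappa,\Omega),\tag{2}$$

$$\tau(\kappa,\Omega')-\tau(\kappa,\Omega)=-\int(1_{\Omega'}-1_\Omega)\,\kappa.\tag{3}$$

Let $\mathbb D$ be the unit disk and $A_0$ the rotation by $2\pi\sqrt2$. Since $|e^{2\pi ij\sqrt2}-1|\ge\text{const}/|j|$ for integers $j\ne0$, Fourier series on the circle write every $\kappa\in\mathcal K$ as $\kappa'\circ A_0^{-1}-\kappa'$ with $\kappa'\in\mathcal K$. By (2), $\tau(\kappa,\mathbb D)=0$ for all $\kappa$. Using (2) again, $\tau(\kappa,A\mathbb D)=0$ for all $\kappa$ and $A$.

Let $r_A$ be the radial function of the ellipse $A\mathbb D$. Equation (3) now says that $\int_{S^1}\kappa\log r_A=0$ for all $\kappa\in\mathcal K$. Thus $r_A$ is constant. This is false for $A=\operatorname{diag}(2,1/2)$. ∎

### B.3 Defect Measures

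The next lemma is the construction of Tartar and Gérard, in the form we need. Let $D$ be a Lie group of positive dimension with left Haar measure, and let $\mathcal P$ be as in (A4).

**Lemma B.3.** *There is a countable set $\mathcal P_0\subseteq\mathcal P$ with the following property. Let $F_m:D\to\mathcal H_m$ be measurable maps with unit values, such that $\langle F_m(u),F_m(u')\rangle\to0$ for almost every $(u,u')$. Suppose $\Lambda_m(T)=\langle(T\otimes1)F_m,F_m\rangle$ converges for all $T\in\mathcal P_0$. Then there is a unique positive Radon measure $\mathfrak m$ on $S^*D$ with*

$$\Lambda_m(T)\to\int\operatorname{sym}T\,d\mathfrak m\qquad(T\in\mathcal P).$$

*Its projection to $D$ is Haar measure.*

*Proof.* Let $Q\subseteq D$ be open and relatively compact. For $f\in L^2(Q)$, expanding the square gives $\|\int_Q\bar fF_m\|^2\to0$. Hence $(C\otimes1)(1_QF_m)\to0$ for finite-rank $C$, and then for compact $C$. By (A4),

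$$\limsup_m|\Lambda_m(T)|\le\operatorname{vol}(Q)\sup|\operatorname{sym}T|$$

whenever the kernel of $T$ is supported in $Q\times Q$.

For each $Q$ in an exhaustion of $D$, put into $\mathcal P_0$ countably many such operators with uniformly dense symbols. The limit then exists for all $T$, and is a locally bounded functional of the symbol. It is positive because $\Lambda_m(T^*T)\ge0$ and nonnegative symbols are uniform limits of squares with a common compact support. Multiplication operators identify the projection. ∎

The measure $\mathfrak m$ is unchanged if we apply a unitary of $\mathcal H_m$ to $F_m$, or alter $F_m$ by terms tending to zero almost everywhere. If a diffeomorphism $\alpha$ rescales Haar measure by a constant, the measure of $F_m\circ\alpha^{-1}$ is proportional to $\alpha_*\mathfrak m$, by naturality of the symbol.

### B.4 The Ergodic Case

Assume $\mu$ is ergodic. Let $\hat G$ be the real Zariski closure of $\operatorname{Ad}G$. It acts by automorphisms of $\mathfrak g$ and preserves every ideal. By (A2), there is a minimal algebraic subgroup $H\le\hat G$ admitting an equivariant Borel map $\mathcal M\to\hat G/H$. Lift this map to a Borel map $b:\mathcal M\to\hat G$. For each $g$ and almost every $x$,

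$$\alpha(g,x):=b(gx)^{-1}\operatorname{Ad}(g)\,b(x)\in H.$$

Call a subalgebra $\mathfrak s\subseteq\mathfrak g$ *admissible* if $\mathfrak s\cong\mathfrak{sl}_2(\mathbb R)$ and $\operatorname{ad}\mathfrak s\subseteq\operatorname{Lie}H$. Let $\mathfrak d$ be the subalgebra generated by all admissible subalgebras. It is $H$-invariant and satisfies $[\mathfrak d,\mathfrak d]=\mathfrak d$.

**Lemma B.4.** *For almost every $x$, $b(x)\mathfrak d\subseteq\mathfrak g_x$.*

*Proof.* The condition is invariant up to null sets. By ergodicity we may suppose, for a contradiction, that it fails almost everywhere. Let $D$ be the simply connected group of $\mathfrak d$, on which $H$ acts by automorphisms. Let $\iota_x:D\to G$ integrate $b(x)|_{\mathfrak d}$, and put

$$F_m^{x,g}(u)=\Phi_m\big(g\,\iota_x(u)\,x\big).$$

*Step 1: existence of defect measures.* For almost every $(x,g)$, the point $g\iota_x(u)x$ lies in $\mathcal M^0$ for almost every $u$. The subgroup $\{u:\iota_x(u)x=x\}$ is closed and proper, hence null. So (S1) gives the first hypothesis of Lemma B.3.

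For the second, consider the bounded functions $(x,g)\mapsto\Lambda_m^{x,g}(T)$ with $T\in\mathcal P_0$. Apply weak compactness and Mazur's lemma in a weighted countable sum of copies of $L^2(\mu\otimes\eta)$. This gives finite convex combinations $\sum_{l\ge m}t_{ml}\Lambda_l^{x,g}(T)$ that converge almost everywhere, simultaneously for all $T\in\mathcal P_0$. Replacing $\Phi_m$ by $\bigoplus_l\sqrt{t_{ml}}\,\Phi_l$ realizes these combinations and preserves (S1) and (S2). We obtain a measurable family of defect measures $\mathfrak m^{x,g}$.

*Step 2: equivariance.* By (S2), $\mathfrak m^{x,hg}=\mathfrak m^{x,g}$ almost everywhere for $h\in\Gamma$. A dense subgroup acts ergodically on $G$, so $\mathfrak m^{x,g}=\mathfrak m^x$ does not depend on $g$, up to null sets.

The identity $F_m^{x,g}(u_0u)=F_m^{x,g\iota_x(u_0)}(u)$ shows that $\mathfrak m^x$ is invariant under left translations of $D$. In the left trivialization of $S^*D$, it is therefore Haar measure times a probability measure on the sphere of $\mathfrak d^*$. Let $\sigma_x$ be the image of the latter in $\mathbb P(\mathfrak d^*)$.

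For $h\in G$ and $\alpha=\alpha(h,x)$, we have $h\iota_x(u)h^{-1}=\iota_{hx}(\alpha u)$. Hence $F_m^{hx,g}=F_m^{x,gh}\circ\alpha^{-1}$, and so

$$\sigma_{hx}=\alpha(h,x)\,\sigma_x,\tag{4}$$

where $H$ acts on $\mathfrak d^*$ by the dual representation.

*Step 3: an invariant measure.* By (4), ergodicity and (A2), almost all $\sigma_x$ lie in one orbit $H\sigma$. The stabilizer $H_\sigma$ is algebraic. Write $\sigma_x=a(x)\sigma$ with $a:\mathcal M\to H$ Borel. Then $x\mapsto b(x)a(x)H_\sigma$ is an equivariant map to $\hat G/H_\sigma$. Minimality gives $H_\sigma=H$.

Let $Y$ be a nilpotent element of an admissible subalgebra. The unipotent flow $e^{t\operatorname{ad}Y}$ preserves $\sigma$, and each of its orbits in $\mathbb P(\mathfrak d^*)$ converges to a fixed point. By Poincaré recurrence, $\sigma$-almost every $[\xi]$ is fixed, so $\xi([Y,\mathfrak d])=0$.

Finitely many such $Y$ generate $\mathfrak d$, and the elements $Y\in\mathfrak d$ with $\xi([Y,\mathfrak d])=0$ form a subalgebra. Thus some nonzero $\xi$ vanishes on $[\mathfrak d,\mathfrak d]=\mathfrak d$, a contradiction. ∎

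We now prove (b) for ergodic $\mu$. Fix $i$ with $\mu(\mathcal M_i)>0$. Choose a good point $x\in\mathcal M_i$ for which Lemma B.4 holds, and let $\mathfrak s$ be admissible. By Lemma B.2, the ideal generated by $b(x)\mathfrak s$ lies in $\mathfrak g_x$, so it does not contain $\mathfrak n_i$. Its image in the simple algebra $\mathfrak s_i$ is therefore zero. Since $b(x)$ preserves $\ker\mathrm{pr}_i$, every admissible subalgebra lies in $\ker\mathrm{pr}_i$.

Suppose the image of $\operatorname{Lie}H$ in $\operatorname{Der}\mathfrak s_i$ contained a copy of $\mathfrak{sl}_2(\mathbb R)$. By Levi's theorem it would lift to $\operatorname{Lie}H$. The lift is perfect, so it lies in $\operatorname{ad}\mathfrak g$ by (A2). A second application of Levi's theorem would give an admissible subalgebra acting nontrivially on $\mathfrak s_i$, which we have excluded.

By (A1), $H$ therefore acts on $B_i$ through an amenable group, and fixes a probability measure $\nu$. The map $x\mapsto b(x)\nu$ is equivariant.

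### B.5 The General Case

Fix $i$ and restrict $\mu$ to $\mathcal M_i$. Let $j_g$ be the Radon–Nikodym cocycle, so that $\int f(gx)j_g(x)\,d\mu=\int f\,d\mu$. For real $f\in L^1(\mu;C(B_i))$, put

$$f^g(x,\omega)=j_g(x)f(gx,g\omega),\qquad I(f)=\int\max_\omega f(x,\omega)\,d\mu(x).$$

The linear functionals dominated by the sublinear functional $I$ are the maps $f\mapsto\iint f\,d\sigma_x\,d\mu$ with $\sigma_x\in\operatorname{Prob}(B_i)$. The family $\sigma_x$ is equivariant exactly when its functional vanishes on the span of the differences $f^g-f$. By Hahn–Banach, an equivariant family exists if and only if $I\ge0$ on this span.

Our separating sequence is also separating for almost every ergodic component of $\mu$. By Appendix B.4, each of these inequalities holds for almost every component. By (A3), it integrates to the same inequality for $\mu$. This proves (b). ∎

## C. Construction of Latent Models

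### C.1 From Boundary Maps to Frames

Assume (b). For $I\subseteq\{1,\dots,r\}$, let $Y_I$ be the set of points that lie in $\mathcal M_i$ exactly for $i\in I$. Let $G_I$ be the quotient of $G$ by the closed subgroup generated by the $N_j$ with $j\notin I$. It acts on $Y_I$.

For $j\ne i$, the ideal $\ker\mathrm{pr}_i$ maps onto $\mathfrak s_j$, so it contains $\mathfrak n_j$. Hence $G_I$ maps onto $\prod_{i\in I}S_i$. The kernel has compact Levi factor, since all the other noncompact factors have been divided out. Its component group is a discrete normal subgroup of a connected group, and so is abelian. By (A1), the kernel is amenable. Therefore $\prod_{i\in I}B_i=G_I/P$ with $P$ amenable.

Choose almost invariant probability measures $\nu_m$ on $P$ as in (A1), a Borel section $s:G_I/P\to G_I$, and a probability density $f_0$ on $G_I$. Put

$$p^m_\omega=\delta_{s(\omega)}*\nu_m*f_0.\tag{5}$$

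Since $s(h\omega)^{-1}hs(\omega)\in P$, we have $\|p^m_{h\omega}-h\cdot p^m_\omega\|_1\to0$ for all $h$ and $\omega$. Let $\sigma_x$ be the product over $i\in I$ of the measures in (b). By dominated convergence, $p^m_x=\int p^m_\omega\,d\sigma_x(\omega)$ are approximate frames on $Y_I$. This proves (c).

For a faithful ergodic action, every $\mathcal M_i$ is conull. The only piece of positive measure then has $G_I=G$. This gives the last assertion of Theorem 4.1 once (c) ⇒ (a) is proved.

### C.2 From Frames to Hilbert Models

Let $[y]_R$ denote the nearest point to $y$ in the closed ball of radius $R$ about $0$. A *Hilbert model of scale $R$* consists of:

- a strongly continuous orthogonal representation $U$ of $G$ on a separable real Hilbert space $\mathcal H$;
- a continuous map $\Phi$ from $\mathcal M$ to the unit ball of $\mathcal H$;
- a map $\Psi(v)=\beta(v,v)$, where $\beta:\mathcal H\times\mathcal H\to\mathbb R^n$ is bilinear of norm at most $R$.

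The map $\Psi$ is $2R$-Lipschitz on the unit ball. The *defect* of the model is the bounded continuous function

$$d(x)=\|\Psi(\Phi(x))-[x]_R\|+\int_G\|\Phi(hx)-U(h)\Phi(x)\|^2\,d\eta(h).$$

**Lemma C.1.** *Under (c), for all $R,\delta>0$ there is a Hilbert model of scale $R$ with $\int d\,d\mu<\delta$.*

*Proof.* Consider one piece $Y$, with quotient group $\bar G$ and frames $p_x=p_x^m$. Partition $Y$ into countably many Borel sets $C_j$ of small diameter, and choose $y_j\in C_j$. Let $U$ act on $L^2(\bar G\times\mathbb N)$ by left translation. Define

$$\Phi(x)(g,j)=\sqrt{p_x(g)}\;1[g^{-1}x\in C_j],\qquad\beta(v,v')=\sum_j\int[gy_j]_R\,v(g,j)v'(g,j)\,dg.$$

The vectors $\Phi(hx)$ and $U(h)\Phi(x)$ have the same indicator factor. So, for any partition,

$$\|\Phi(hx)-U(h)\Phi(x)\|^2\le\|p_{hx}-h\cdot p_x\|_1.$$

Fix $m$ so that the right side has small integral over $(x,h)$.

If $j$ is the index with $g^{-1}x\in C_j$, then $gy_j\to x$ as the mesh of the partition tends to zero. By dominated convergence, the first term of the defect has small integral for a fine partition.

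Take the orthogonal sum over the pieces, placing $\Phi(x)$ in the summand of its piece. Finally, approximate $\Phi$ almost everywhere by continuous maps into the unit ball. By quasi-invariance and dominated convergence, the integrated defects converge. ∎

The same formulas finish the proof of Proposition 4.3. On the disjoint union of the spaces $\bar G\times\mathbb N$, use the densities $q_x(g,j)=p_x(g)1[g^{-1}x\in C_j]$, left translations, and the decoder $(g,j)\mapsto gy_j$.

### C.3 Reduction to Finite Dimension

The following is a Galerkin approximation of Trotter–Kato type.

**Lemma C.2.** *Let $C\subseteq\mathcal H$ and $W\subseteq\mathbb R^c$ be compact, and let $\delta>0$. There are a finite-rank orthogonal projection $\Pi$ and skew-symmetric operators $L_i$ on its range such that, for $v\in C$ and $w\in W$,*

$$\|\Pi v-v\|\le\delta,\qquad\|\pi(w)\Pi v-U(g_w)v\|\le\delta.$$

*Proof.* Put $A_i=dU(X_i)$ and $A_w=\sum_iw_iA_i$. Give the space $\mathcal H^\infty$ of smooth vectors the norm $\|v\|_*^2=\|v\|^2+\sum_i\|A_iv\|^2$. Choose increasing finite-dimensional subspaces $V_k\subseteq\mathcal H^\infty$ whose union is dense in this norm. Let $\Pi_k$ and $\Pi_k'$ be the orthogonal projections onto $V_k$ for $\|\cdot\|$ and $\|\cdot\|_*$, respectively. The operators $L_i=\Pi_kA_i|_{V_k}$ are skew-symmetric.

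For $v\in\mathcal H^\infty$, put $v(t)=U(g_{tw})v$. This depends smoothly on $(t,w)$ in the norm $\|\cdot\|_*$. The curve $y(t)=\Pi_k'v(t)$ satisfies

$$\dot y-\sum_iw_iL_iy=\Pi_k'A_wv(t)-\Pi_kA_w\Pi_k'v(t).$$

Both terms on the right tend to $A_wv(t)$, uniformly on $[0,1]\times W$. Since $\pi(tw)$ is orthogonal, Duhamel's formula gives $\pi(w)\Pi_kv\to U(g_w)v$ uniformly on $W$. All these operators are contractions and $\mathcal H^\infty$ is dense, so the convergence is uniform on $C\times W$. Likewise $\Pi_kv\to v$ uniformly on $C$. ∎

Given a Hilbert model and compact sets $K$ and $W$, apply the lemma with $C=\Phi(K)$. Put $\phi=2R\,\Pi\Phi$ and $\psi(z)=\Psi([z/2R]_1)$. This is an orthogonal latent model, and on $K\times W$,

$$E(x,w)\le\|\Psi(\Phi(x))-x\|+2R\,\|\Phi(g_wx)-U(g_w)\Phi(x)\|+4R\delta.\tag{6}$$

To prove (c) ⇒ (a), choose $K$ and $W$ of nearly full measure, and then $R>\max_K\|x\|$. The law of $g_w$ is absolutely continuous with respect to $\eta$, because the Jacobian of $\exp$ is analytic and not identically zero. So Lemma C.1 makes the first two terms of (6) arbitrarily small in measure on $K\times W$. This completes the proof of Theorem 4.1. ∎

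### C.4 Proof of Theorem 4.2

Uniform linearizability implies linearizability for every $\mu$, by tightness. This proves necessity.

For sufficiency, fix $K$, $W$ and $0<\varepsilon\le1$, and let $R=1+\max_K\|x\|$. For a Hilbert model of scale $R$, put $\bar d(x)=\int d(gx)\,d\eta(g)$.

*Step 1: for each $\delta>0$, some model has $\bar d<\delta$ on $K$.* Given finitely many models and convex weights $t_l$, form their direct sum with encoder $\bigoplus_l\sqrt{t_l}\,\Phi_l$ and bilinear map $\sum_l\beta_l$. It has scale $R$ and defect at most $\sum_lt_ld_l$. Thus the functions in $C(K)$ that dominate some $\bar d$ form a convex set.

If this set missed the open convex set $\{f:f<\delta\}$, Hahn–Banach would give a probability measure $\mu_0$ on $K$ with

$$\int d\;d(\eta*\mu_0)=\int\bar d\,d\mu_0\ge\delta$$

for every model. This contradicts Lemma C.1 for the quasi-invariant measure $\eta*\mu_0$.

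*Step 2: smoothing.* Choose a compact neighborhood $O$ of the identity with $\|gx-x\|\le\varepsilon/2$ for $g\in O$ and $x\in K$. Let $\eta'$ be $\eta$ conditioned on $O$. From the model of Step 1, define a new Hilbert model of scale $R$ by

$$\Phi'(x)=\int U(g)^{-1}\Phi(gx)\,d\eta'(g),\qquad\Psi'(v)=\int\Psi(U(g)v)\,d\eta'(g).$$

For $x\in K$ and $h\in\{\mathrm{id}\}\cup\{g_w:w\in W\}$, put

$$\Delta(x,h)=\iint\big\|U(gh)^{-1}\Phi(ghx)-U(g')^{-1}\Phi(g'x)\big\|\,d\eta'(g)\,d\eta'(g').$$

The integrand equals $\|\Phi(h'g'x)-U(h')\Phi(g'x)\|$, where $h'=ghg'^{-1}$. The law of $(h',g')$ has density at most $C_0$ with respect to $\eta\otimes\eta$, for a constant $C_0$ depending only on $\eta$, $O$ and $W$. By Cauchy–Schwarz, $\Delta(x,h)\le\sqrt{C_0\delta}$. The triangle inequality gives

$$\|\Phi'(hx)-U(h)\Phi'(x)\|\le\Delta(x,h),$$

$$\|\Psi'(\Phi'(x))-x\|\le2R\,\Delta(x,\mathrm{id})+C_0\delta+\varepsilon/2.$$

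For small $\delta$, inequality (6) applied to the new model yields $E<\varepsilon$ on $K\times W$.

*Step 3: neural networks.* The error on $K\times W$ involves the encoder only on a compact set, where a tanh network with one hidden layer approximates it uniformly. The decoder is a quadratic polynomial preceded by projection onto a ball. Such a network approximates the polynomial in $C^1$ on that ball (Hornik, 1991). Multiplying its output by a constant slightly below $1$ restores the Lipschitz bound. These changes alter the error arbitrarily little, and they apply equally to the models of Appendix C.3. ∎
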